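# Estimating subset sums with fewer probes using dependent priorities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A table of $n$ positively weighted items is given random priorities once. Later, the weight of a subset, selected independently of the priorities, is estimated from its $k+1$ items of highest priority, where $k\ge2$. With the independent priorities of Alon, Duffield, Lund and Thorup (PODS'05) the estimate is unbiased, and Szegedy (STOC'06) proved the tight bound $1/(k-1)$ on its relative variance. We keep the estimator and get below this bound with two constructions of dependent priorities.

The first, based on Tillé's elimination procedure, gives relative variance at most $(1-f)/(k-1)$ for every subset that holds a fraction $f$ of the table's weight.

The second is our main result. It takes a parameter $\eta\in(0,1]$ and a family $\mathcal F$ of favored subsets. Every subset, favored or not, has an unbiased estimate of relative variance at most $(1+\eta)/(k-1)$. For fixed $\eta$, the relative standard deviation on $\mathcal F$ falls from order $1/\sqrt k$ to $O(1/k)$ for intervals, $O(\log^d n/k)$ for boxes in fixed dimension $d$, and $O(k^{-3/4}\sqrt{\log n})$ for halfplanes. These bounds hold for all weights, however small the subset is. For every $\mathcal F$, the construction is optimal up to a factor $O(\log|\mathcal F|)$ within a class of martingale schemes.

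**Categories and Subject Descriptors:** E.1 [Data Structures]; F.2 [Analysis of Algorithms]; G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

**Keywords:** Priority sampling, subset sums, dependent rounding, discrepancy

## 1. INTRODUCTION

Consider a table of sales weighted by their amounts. Priority sampling [1] orders the table once, so that the revenue of any selection can be estimated from the first few selected records. Relative error $\varepsilon$ takes about $1/\varepsilon^2$ probes. The price is the same for a complicated selection as for a simple one, such as all sales between two dates.

We show that a better ordering brings the simple selection down to $O(1/\varepsilon)$ probes, while the guarantee for all other selections is nearly unchanged. The query procedure stays the same, and it need not know which kind of selection it is processing.

### 1.1 The Estimator

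The table $T$ has $n\ge 2$ items with weights $w_i>0$. We write $w(B)=\sum_{i\in B}w_i$, use the same notation for other vectors, and put $Z=w(T)$. Preprocessing gives each item a random priority $q_i$, and nothing else is stored.

A query is a nonempty set $I\subseteq T$, chosen independently of the priorities. Let $W=w(I)$ and $f=W/Z$. If $|I|\le k$, we return $W$ exactly. Otherwise we probe the $k+1$ items of highest priority in $I$, let $\tau$ be the lowest of their priorities, and return

$$\widehat W=\sum_{i\in I:\ q_i>\tau}\max\{w_i,\tau\}.\tag{1}$$

This is the estimator of [1], with the convention that items tied with $\tau$ are left out. Its relative variance is $\mathsf{Rvar}=\mathsf{Var}[\widehat W]/W^2$, and its relative standard deviation is $\mathsf{Rsd}=\sqrt{\mathsf{Rvar}}$.

In [1], $q_i=w_i/\alpha_i$ with independent uniform $\alpha_i\in(0,1)$, and the main theorem is $\mathsf{Rsd}=O(1/\sqrt k)$ for $k\ge2$. Szegedy [12] sharpened this to $\mathsf{Rvar}\le1/(k-1)$; see [5] for a short proof. With unit weights these priorities give exactly $\mathsf{Rvar}=(1-k/|I|)/(k-1)$, even if $I$ is an interval or the whole table. A better worst-case bound for (1) therefore needs different priorities.

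### 1.2 Dependent Priorities

Fix thresholds $0<t_0<t_1<\cdots$ tending to infinity, with $t_0\le\min_i w_i$. We thin the table through random sets of *survivors* $T=S_0\supseteq S_1\supseteq\cdots$. Put $x_j(i)=\max\{w_i,t_j\}$ if $i\in S_j$, and $x_j(i)=0$ otherwise. In round $j$, each $i\in S_j$ is removed with probability

$$p_i=\bigl(1-x_j(i)/t_{j+1}\bigr)_+$$

conditionally on all earlier rounds. A removed item gets priority $t_{j+1}$. The removals within a round may depend on each other in any way.

Each $x_j(i)$ is then a martingale in $j$, and we call this a *martingale scheme*. Independent removals give the priorities of [1], rounded up to the next threshold.

### 1.3 How Many Probes?

Our first result improves the bound $1/(k-1)$ for every subset.

**THEOREM 1.** *Every table has a martingale scheme such that, for all $I$ and $k\ge2$, the estimate (1) is unbiased and*
$$\mathsf{Rvar}\le\frac{1-f}{k-1}.$$

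To improve the exponent of $k$, we give the preprocessing a family $\mathcal F$ of subsets of $T$. A *profile* is a nondecreasing function $\varphi:[0,\infty)\to[1,\infty)$ with $\varphi(s)/s$ nonincreasing for $s>0$.

- $\mathcal F$ has *run profile* $\varphi$ if every $A\subseteq T$ can be ordered so that each $H\cap A$, $H\in\mathcal F$, consists of at most $\varphi(|H\cap A|)$ runs of consecutive items.
- $\mathcal F$ has *vector profile* $\varphi$ if for every $A\subseteq T$ there are Euclidean vectors $b_i$ ($i\in A$) and $h_H$ ($H\in\mathcal F$) with
$$\|b_i\|\le1,\qquad \|h_H\|^2\le\varphi(|H\cap A|),\qquad \langle h_H,b_i\rangle=\mathbf 1[i\in H].$$

The second notion is a size-sensitive form of the factorization norm $\gamma_2$.

**THEOREM 2.** *Let $0<\eta\le1$, and let $\mathcal F$ have run profile or vector profile $\varphi$. For any weights there is a martingale scheme such that, for all $I\subseteq T$ and $k\ge2$, the estimate (1) is unbiased and*
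$$\mathsf{Rvar}\le\frac{1+\eta}{k-1}.\tag{2}$$
*Moreover, for every $H\in\mathcal F$,*
$$\mathsf{Rvar}=O\!\left(\frac{w(I\triangle H)}{W}\cdot\frac1k+\frac{\varphi(k)}{\eta^3k^2}\right).\tag{3}$$
*The implied constant is absolute. For a run profile, $\eta^3$ can be replaced by $\eta^2$.*

For fixed $\eta$, members of $\mathcal F$ thus have $\mathsf{Rsd}=O(\sqrt{\varphi(k)}/k)$. A set close to a member pays the usual $1/k$ in variance only on the difference. One assignment of priorities serves all $I$ and $k$.

**COROLLARY 1.** *Fix $\eta$ and $d$. For each family below there are priorities that give unbiased estimates satisfying (2) for all subsets, and the following bounds on the family. In the geometric cases the items are distinct points.*

| Family | $\mathsf{Rsd}$ | Probes for $\mathsf{Rsd}\le\varepsilon$ |
|---|---|---|
| unions of $r$ intervals of a key | $O(\sqrt r/k)$ | $O(\sqrt r/\varepsilon)$ |
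| any family with each item in at most $\Delta$ sets | $O(\sqrt\Delta/k)$ | $O(\sqrt\Delta/\varepsilon)$ |
| axis-parallel boxes in $\mathbb R^d$ | $O(\log^d n/k)$ | $O(\log^d n/\varepsilon)$ |
| halfplanes | $O(k^{-3/4}\sqrt{\log n})$ | $O(\varepsilon^{-4/3}\log^{2/3}n)$ |

Within martingale schemes, the vector profile is close to the right parameter for every family.

**THEOREM 3.** *Let $|\mathcal F|\ge2$ and let $\psi$ be a profile. Suppose every subtable $A\subseteq T$ with unit weights has a martingale scheme with $t_{j+1}\le2t_j$ for which the estimates of all nonempty $H\cap A$, $H\in\mathcal F$, are unbiased with $\mathsf{Rvar}\le\psi(k)/k^2$ for all $k\ge2$. Then $\mathcal F$ has vector profile $O(\psi\log^2|\mathcal F|)$.*

So for fixed $\eta$, Theorem 2 matches any such guarantee up to a factor $O(\log|\mathcal F|)$ in $\mathsf{Rsd}$. The proof also shows that these schemes cannot beat order $1/\sqrt k$ on all subsets.

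### 1.4 Alternatives

#### 1.4.1 Independent Priorities

Szegedy [12] also proved finer bounds that depend on the weights, and Thorup [14] showed that pairwise independence suffices for good concentration. These results concern the original priorities, whose variance on unit weights is of order $1/k$ whatever the shape of $I$. Our comparison is with the bound that holds for all weights. We do not claim a smaller variance on every individual input.

#### 1.4.2 One Sample of the Whole Table

Negative correlations reduce the variance of subset sums estimated from a single sample [4, 13]. The closest work to Theorem 2 is the structure-aware sampling of Cohen, Cormode and Duffield [3]. It is unbiased for arbitrary subsets and has low discrepancy on intervals, hierarchies and boxes. Its threshold is fixed for the whole table, so a light subset may receive no samples. Here each subset determines its own threshold, and the error is relative to its own weight.

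#### 1.4.3 Geometric Approximations

Repeated low-discrepancy thinning is a classical way to beat random sampling on ranges [10]. Har-Peled and Sharir [8] obtained relative approximations for counting points in halfplanes, with the exponent $4/3$ seen above, and we use their spanning trees. Their guarantees concern the ranges only. Likewise, prefix sums answer an explicitly given interval exactly, but do not estimate an arbitrary selection.

#### 1.4.4 Inverse Sampling

The ordering in Theorem 1 is Tillé's elimination procedure [15]. Tillé [16] proposed scanning it until enough members of a subpopulation have been found, and gave a heuristic solution to the resulting estimation problem. Theorem 1 supplies an unbiased estimator with a variance bound.

### 1.5 What Is New?

The main contribution is the reduction in Section 3. It turns a rounding rule for fixed probabilities into priorities that work at the random threshold of every subset, and it loses only $1+\eta$ against Szegedy's constant. The obstacle is that many items may be removed together, leaving far fewer than $k$ samples.

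Several ingredients are borrowed. Stopping at the first level with few survivors is the idea of Wegman's adaptive sampling [7]. Bounding the threshold by the estimate itself comes from [5]. Our rounding rules are pivotal sampling [6], as used in [3], and a variant of the Gram–Schmidt walk [2] with a ridge-regression bound in the style of [9]. We prove the forms we need and claim no novelty for these tools.

## 2. REMOVING ONE ITEM AT A TIME

We start with facts about all martingale schemes. Fix $I$ with $|I|>k$. Write
$$N_j(B)=|B\cap S_j|,\qquad N_j=N_j(I),\qquad X_j=x_j(I),$$
and let $J$ be the first $j$ with $N_j\le k$. It is finite almost surely, since $\Pr[i\in S_j]\le w_i/t_j$. As $S_j=\{i:q_i>t_j\}$, we have
$$\tau=t_J,\qquad \widehat W=X_J,\qquad X_0=W.$$

Let $\mathsf E_j$ and $\mathsf{Var}_j$ condition on the rounds before round $j$. Let $\chi_i$ indicate that $i$ is removed in round $j$, with $p_i=\chi_i=0$ outside $S_j$. The definitions give, for all $B\subseteq T$,

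$$x_{j+1}(B)-x_j(B)=t_{j+1}\bigl(p(B)-\chi(B)\bigr),\tag{4}$$

$$t_{j+1}p_i\le t_{j+1}-t_j,\qquad t_jN_j(B)\le x_j(B).\tag{5}$$

### 2.1 The Scheme

To prove Theorem 1, take $t_0=\min_i w_i$, and for $1\le j<n$ define $t_j$ by
$$\sum_{i\in T}\min\{1,w_i/t_j\}=n-j.$$
The equation also holds for $j=0$. Later thresholds simply double; no query reaches them.

Suppose $|S_j|=n-j\ge2$. Items with $w_i\ge t_j$ have not been removed, so
$$x_j(T)=(n-j)t_j+\sum_{i\in T}(w_i-t_j)_+=Z.$$
In the same way, $\sum_{i\in S_j}\max\{w_i,t_{j+1}\}=Z+t_{j+1}$. Subtracting gives $p(T)=1$. We therefore remove exactly one item, chosen according to $p$, which keeps $|S_{j+1}|=n-j-1$ and $x_{j+1}(T)=Z$.

Now $J<n$, so $\widehat W$ is unbiased by optional stopping. Also $N_J=k$.

### 2.2 The Variance

Fix a round $j<J$ and abbreviate
$$t=t_j,\quad t'=t_{j+1},\quad X=X_j,\quad Y=Z-X,\quad a=t'p(I),\quad b=t'-a.$$
By (4), $X$ rises by $a$ with probability $b/t'$ and falls by $b$ with probability $a/t'$. The increment has second moment $ab$ and third moment $ab(a-b)$.

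**LEMMA 1.** $(Z-t)\,ab\le(t'-t)XY$.

*Proof.* Assume $a,b>0$. Then both $I$ and its complement have survivors, so $X,Y\ge t$. Put $\beta=(t'-t)/t$, $X'=a/\beta$ and $Y'=b/\beta$. By (5), $X'\le X$ and $Y'\le Y$. Since $X'+Y'-t=t/\beta$,
$$ab=(t'-t)R(X',Y'),\qquad\text{where } R(x,y)=\frac{xy}{x+y-t}.$$
On $x+y>t$, the function $R$ is nondecreasing in either argument when the other is at least $t$.

By the equation for $t_j$, fewer than $n-j$ items have weight above $t$. So some survivor has $x_j(i)=t$, and it contributes $\beta t$ to $a$ or to $b$. By symmetry, assume $X'\ge t$. Then
$$R(X',Y')\le R(X',Y)\le R(X,Y)=XY/(Z-t).\qquad\square$$

Consider the potential $\Psi(X,t)=X(X-kt)(Z-X)$. Expanding this cubic and applying Lemma 1,
$$\begin{aligned}\mathsf E_j\Psi(X_{j+1},t')-\Psi(X,t)&=-k(t'-t)XY+ab\,(Z+kt'-3X+b-a)\\&\le ab\,\bigl(-(k-1)Z+kt+kt'+b-a-3X\bigr).\end{aligned}$$
We have $kt\le X$ by (5). Also
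$$X+a=\sum_{i\in I\cap S_j}\max\{w_i,t'\}\ge(k+1)t',$$
so $kt'+b\le X$. The expected change of $\Psi$ is therefore at most $-(k-1)Z\,ab$.

At the end $kt_J\le X_J\le Z$, so $\Psi(X_J,t_J)\ge0$. Summing over the rounds before $J$,
$$(k-1)Z\,\mathsf{Var}[\widehat W]\le\Psi(W,t_0)\le W^2(Z-W).$$
This proves Theorem 1.

## 3. FROM ROUNDING TO PRIORITIES

We turn to Theorem 2. Set
$$\theta=\eta/20,\qquad\gamma=\theta^2,\qquad\rho=1+\gamma,\qquad t_j=\rho^j\min_i w_i.$$
Section 4 shows how to draw the removals of each round so that

$$\mathsf{Var}_j[\chi(B)]\le(1+\theta)\sum_{i\in B}p_i(1-p_i)\quad\text{for all }B\subseteq T,\tag{6}$$

$$\mathsf{Var}_j[\chi(H)]\le L\,\varphi(N_j(H))\quad\text{for all }H\in\mathcal F.\tag{7}$$

Here $L=1$ for a run profile and $L=2/\theta$ for a vector profile. In this section we deduce the theorem from (6) and (7).

Fix $m\ge1$ and stop at $\sigma=\min\{J,m\}$, so that all variables are bounded. Define
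$$Q(B)=\mathsf E[t_\sigma x_\sigma(B)],\qquad V=\mathsf{Var}[X_\sigma].$$
In round $j$, the product $t_jx_j(B)$ grows by $\gamma t_jx_j(B)$ in conditional expectation. Hence

$$\gamma\,\mathsf E\sum_{j<\sigma}t_jx_j(B)\le Q(B).\tag{8}$$

If $p_i>0$, then $t_{j+1}(1-p_i)=x_j(i)$ and $t_{j+1}p_i\le\gamma t_j$. Martingale increments are orthogonal, so (4), (6) and (8) give

$$\mathsf{Var}[x_\sigma(B)]=\mathsf E\sum_{j<\sigma}t_{j+1}^2\mathsf{Var}_j[\chi(B)]\le(1+\theta)Q(B).\tag{9}$$

### 3.1 The Last Round

To bound $Q$, we show that the last round seldom leaves many fewer than $k$ survivors in $I$. Define the shortfall $U_j=((1-\theta)k-N_j)_+$.

**LEMMA 2.** *If $j<J$, then $\mathsf E_jU_{j+1}\le2.6\,\theta\gamma k$.*

*Proof.* Let $N=N_j\ge k+1$, $C=\chi(I)$ and $y=N-(1-\theta)k\ge1$. Then $U_{j+1}=(C-y)_+$. By (5) and (6), $C$ has conditional mean $\mu\le\gamma N$ and variance at most $(1+\theta)\mu$. Recall that $\theta\le1/20$.

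If $N\ge k/\theta$, then $y-\mu\ge(1-\theta-\gamma)N\ge0.9N$. Since $U_{j+1}\le k$, Chebyshev's inequality gives
$$\mathsf E_jU_{j+1}\le k\,\frac{1.05\,\gamma N}{0.81N^2}\le1.3\,\theta\gamma.$$

Now let $N<k/\theta$. When $C>y$, we have $C/y>1$ and $C-1\ge C-y$. Thus $U_{j+1}\le C(C-1)/y$ in all cases, and
$$\mathsf E_jU_{j+1}\le\frac{\mu^2+\theta\mu}{y}\le\gamma^2\frac{N^2}{y}+\theta\gamma\frac Ny.$$
Here $N/y\le N/(N-k)\le k+1\le1.5k$. The function $N^2/(N-(1-\theta)k)$ is convex on $[k,k/\theta]$ and is at most $1.1k/\theta$ at both ends. As $\gamma=\theta^2$, the lemma follows. $\square$

**LEMMA 3.** *For all $B\subseteq T$, $\ (1-4\theta)k\,Q(B)\le\mathsf E[x_\sigma(B)X_\sigma]$.*

*Proof.* Multiply $(1-\theta)k\le N_\sigma+U_\sigma$ by $t_\sigma x_\sigma(B)$ and use (5):
$$(1-\theta)kQ(B)\le\mathsf E[x_\sigma(B)X_\sigma]+\mathsf E[t_\sigma x_\sigma(B)U_\sigma].$$
Neither $t_j$ nor $x_j(B)$ grows by more than a factor $\rho$ in one round. Since $\sigma\ge1$, the last term is at most
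$$\rho^2\,\mathsf E\sum_{j<\sigma}t_jx_j(B)U_{j+1}.$$
The event $j<\sigma$ is determined before round $j$. By Lemma 2 and (8), this expression is at most $2.6\rho^2\theta kQ(B)\le3\theta kQ(B)$. $\square$

### 3.2 Arbitrary Subsets

Let $c=(1+\theta)/(1-4\theta)$, so $1<c<2$. Taking $B=I$ in (9) and Lemma 3 gives $V\le c(W^2+V)/k$. For $k\ge2$ we have $k-c\ge(2-c)(k-1)$. Therefore
$$V\le\frac{c}{2-c}\cdot\frac{W^2}{k-1}=\frac{1+\theta}{1-9\theta}\cdot\frac{W^2}{k-1}\le\frac{(1+\eta)W^2}{k-1}.$$

This bound is uniform in $m$, so the stopped martingale converges to $\widehat W$ in $L^2$ as $m\to\infty$. Unbiasedness and (2) follow. Any other bound on $V$ that is uniform in $m$ also passes to $\mathsf{Var}[\widehat W]$.

### 3.3 Subsets Near the Family

By Lemma 3, the Cauchy–Schwarz inequality and (9),
$$0.8kQ(B)\le w(B)W+\sqrt{1.05\,Q(B)V}\le w(B)W+0.4kQ(B)+0.7V/k.$$
Since $V\le4W^2/k$, we obtain

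$$Q(B)\le3w(B)W/k+7W^2/k^3\quad\text{for all }B\subseteq T.\tag{10}$$

**LEMMA 4.** *Let $H,G\subseteq T$, and suppose $\mathsf{Var}_j[\chi(H)]\le L\varphi(N_j(G))$ in every round. Put $M=k\max\{1,w(G)/W\}$. Then*
$$\frac V{W^2}=O\!\left(\frac{w(I\triangle H)}{Wk}+\frac{L\varphi(M)}{\gamma k^2}\right).$$

*Proof.* A profile satisfies $\varphi(s)\le\varphi(M)(1+s/M)$. For $j<\sigma$ we have $1\le N_j/k$, so (5) gives
$$t_j\,\varphi(N_j(G))\le\varphi(M)\left(\frac{x_j(I)}k+\frac{x_j(G)}M\right).$$
Insert this in the equality in (9), and then apply (8) and (10):
$$\mathsf{Var}[x_\sigma(H)]\le\frac{\rho^2L\varphi(M)}\gamma\left(\frac{Q(I)}k+\frac{Q(G)}M\right)=O\!\left(\frac{L\varphi(M)W^2}{\gamma k^2}\right).$$
Finally, $X_\sigma=x_\sigma(H)+x_\sigma(I\setminus H)-x_\sigma(H\setminus I)$. Since $Q$ is additive, (9) yields
$$V\le3\,\mathsf{Var}[x_\sigma(H)]+3(1+\theta)Q(I\triangle H).$$
Apply (10) once more. Its term $W^2/k^3$ is absorbed because $L\varphi(M)/\gamma\ge1$. $\square$

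If $w(I\triangle H)>W$, then (3) follows from (2). Otherwise use (7) and Lemma 4 with $G=H$. Then $M\le2k$, so $\varphi(M)\le2\varphi(k)$. The ratio $L/\gamma$ is $O(\eta^{-2})$ for a run profile and $O(\eta^{-3})$ for a vector profile. This proves (3).

## 4. THE ROUNDING RULES

It remains to achieve (6) and (7). Fix a round, condition on the past, and let $A=\{i:p_i>0\}\subseteq S_j$. Take the order or the vectors that the profile provides for $A$.

Both rules start from $z=p\in(0,1)^A$ and end at $z=\chi\in\{0,1\}^A$. Given a nonzero $u$ supported on the fractional coordinates, a *step along $u$* replaces $z$ by $z+\xi u$. Here $\xi$ has mean zero and takes the two extreme values that keep $z$ in the unit cube. Each step makes another coordinate integral, so there are at most $|A|$ steps. We have $\mathsf E\chi=p$, and for every vector $g$,

$$\mathsf{Var}\langle g,\chi\rangle=\mathsf E\sum_{\text{steps}}\xi^2\langle g,u\rangle^2.\tag{11}$$

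### 4.1 Rounding Along an Order

Scan $A$ in order. At most one scanned item is fractional at any time, and we call it *open*. When $v$ is scanned while $o$ is open, step along $e_o-e_v$. If $o$ is open at the end, step along $e_o$.

**LEMMA 5.** *For every $B\subseteq A$, $\mathsf{Var}[\chi(B)]\le\sum_{i\in B}p_i(1-p_i)$. If $B$ has $r$ runs, then also $\mathsf{Var}[\chi(B)]\le r/2$.*

*Proof.* Every step satisfies $u(B)^2\le\sum_{i\in B}u_i^2$. By (11), $\mathsf{Var}[\chi(B)]\le\sum_{i\in B}\mathsf{Var}[\chi_i]$, which is the first claim.

Append a dummy item outside $B$, and regard it as the $v$ of the final step. A *boundary* is a gap between adjacent items of which exactly one is in $B$. There are at most $2r$ boundaries.

If a step has $u(B)\ne0$, there is a boundary between $o$ and $v$, and $o$ was open when the scan passed it. Charge $\xi^2$ to one such boundary. The total charge to a boundary is at most the sum of the later squared increments of the coordinate that was open there. Conditionally on the state at the boundary, this sum has expectation $z_o(1-z_o)\le1/4$. Now apply (11). $\square$

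Since $|H\cap A|\le N_j(H)$, this gives (6) and (7) with $L=1$.

### 4.2 Rounding with Vectors

Let $K$ be the Gram matrix of the $b_i$. Let $D$ be the diagonal matrix with entries $D_i=z_i(1-z_i)$ at the current point. Choose any fractional coordinate $v$ and step along
$$u=(\mathrm{Id}+\theta DK)^{-1}e_v.$$
The inverse exists because $DK$ has nonnegative eigenvalues. From $u=e_v-\theta DKu$ we see that $u$ vanishes on the integral coordinates.

On the fractional coordinates, $u=D^{1/2}P^{-1}D^{-1/2}e_v$, where $P=\mathrm{Id}+\theta D^{1/2}KD^{1/2}$ is positive definite. Hence

$$u_v=(P^{-1})_{vv}\ge\frac1{P_{vv}}\ge\frac1{1+\theta/4},\qquad\text{so}\quad u_v^2\ge\frac1{1+\theta}.\tag{12}$$

**LEMMA 6.** *For every $g\in\mathbb R^A$, $\ \mathsf{Var}\langle g,\chi\rangle\le(1+\theta)\Phi(p)$, where*
$$\Phi(z)=\min_h\Bigl\{\sum_{i\in A}z_i(1-z_i)\bigl(g_i-\langle h,b_i\rangle\bigr)^2+\|h\|^2/\theta\Bigr\}.$$

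*Proof.* Let $h$ be the minimizer at the current point, and put $y_i=g_i-\langle h,b_i\rangle$. The optimality condition is $h=\theta\sum_iD_iy_ib_i$. Thus $y=(\mathrm{Id}+\theta KD)^{-1}g$, and so $y_v=\langle u,g\rangle$.

A step lowers $D_i$ by $u_i^2\,\mathsf E\xi^2$ in expectation. Using the same $h$ after the step, and then (12),
$$\Phi(z)-\mathsf E\,\Phi(z+\xi u)\ \ge\ \mathsf E\xi^2\sum_iu_i^2y_i^2\ \ge\ \frac{\mathsf E\xi^2\,\langle u,g\rangle^2}{1+\theta}.$$
Sum over the steps, and use (11) and $\Phi\ge0$. $\square$

Taking $g=\mathbf 1_{B\cap A}$ and $h=0$ gives (6). Taking $g=\mathbf 1_{H\cap A}$ and $h=h_H$ gives (7) with $L=2/\theta$. This completes the proof of Theorem 2.

### 4.3 The Examples

We now prove Corollary 1.

*Intervals.* Unions of $r$ intervals have constant run profile $r$ in the key order. The construction does not depend on $r$, so it serves all $r$ at once.

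*Bounded overlap and boxes.* Suppose there are auxiliary sets such that each item lies in at most $\Delta$ of them, and each $H\in\mathcal F$ is a disjoint union of at most $r$ of them. Use one coordinate for each auxiliary set. Let $b_i$ be $\Delta^{-1/2}$ times the indicator of the sets containing $i$. Let $h_H$ be $\Delta^{1/2}$ times the indicator of the sets forming $H$. This gives constant vector profile $r\Delta$.

The second row of the table is the case $r=1$. For boxes, products of dyadic intervals of coordinate ranks give $r,\Delta=O(\log^dn)$.

*Halfplanes.* Har-Peled and Sharir [8] prove that any $m$ points in the plane have a spanning tree with the following property. For all $1\le s\le m/2$, a line with at most $s$ points on one side crosses $O(\sqrt s\log(2m/s))$ edges. A set that is crossed by $c$ tree edges has at most $c+1$ runs in depth-first order. So halfplanes have run profile $O((1+\sqrt s)\log n)$.

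## 5. THE LOWER BOUND

To prove Theorem 3 we use a theorem of Nikolov and Talwar [11], restated from ellipsoids to factorizations.

> Let $(a_{ri})$ be a real matrix with $m\ge2$ rows. Suppose that for every set $A'$ of columns there are unit vectors $v_i$, $i\in A'$, with $\|\sum_{i\in A'}a_{ri}v_i\|\le\lambda$ for all rows $r$. Then $a_{ri}=\langle h_r,b_i\rangle$ for some vectors with $\|b_i\|\le1$ and $\|h_r\|=O(\lambda\log m)$.

Fix $A'\subseteq A\subseteq T$, and run the assumed scheme on $A'$ with unit weights. Some threshold $t_\ell$ lies in $[2,4]$. Each $x_\ell(i)$ has mean $1$ and variance $t_\ell-1\ge1$. Thus $v_i=(x_\ell(i)-1)/\sqrt{t_\ell-1}$ are unit vectors in $L^2$. For $I=H\cap A'$ we have
$$\Bigl\|\sum_{i\in I}v_i\Bigr\|^2\le\mathsf{Var}[X_\ell].$$

Let $s=|I|$. If $s<16$, this variance is $O(1)$. Otherwise query $I$ with $k=\lfloor s/8\rfloor\ge\max\{2,s/16\}$.

If $J<\ell$, then both $X_J$ and $X_\ell$ lie in $[0,4k]\subseteq[0,s/2]$, so $|X_\ell-s|\le2|X_J-s|$. If $J\ge\ell$, then $X_\ell=X_{\min\{J,\ell\}}$. The stopped martingale is nonnegative and its limit has mean $s$, so it is uniformly integrable. Hence $\mathsf{Var}[X_{\min\{J,\ell\}}]\le\mathsf{Var}[X_J]$. Combining the two cases,

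$$\mathsf{Var}[X_\ell]\le5\,\mathsf{Var}[\widehat W].\tag{13}$$

By hypothesis the right side is at most $5s^2\psi(k)/k^2\le1280\,\psi(|H\cap A|)$. So the matrix with rows $\mathbf 1_{H\cap A}/\sqrt{\psi(|H\cap A|)}$ satisfies the quoted condition with $\lambda=O(1)$. Rescaling the resulting row vectors proves Theorem 3.

Inequality (13) also shows why a family is needed. Take a table of $n\ge 16k$ unit weights and any scheme of this kind that is unbiased for all subsets. For a uniformly random set $I$ of size $s=8k$, the mean of $\|\sum_{i\in I}v_i\|^2$ is at least $s(n-s)/(n-1)\ge s/2$. So some $I$ has $\mathsf{Rvar}\ge1/(80k)$.

## 6. EXTENSIONS

### 6.1 Halfspaces

Suppose the number of runs of $H\cap A$ is bounded only by $\varphi(|A|)$. Lemma 4 with $G=T$ then gives (3) with $\varphi(k/f)$ in place of $\varphi(k)$, and (2) is unaffected.

For fixed $d\ge2$, any $m$ points in $\mathbb R^d$ have a spanning tree of which each hyperplane crosses $O(m^{1-1/d})$ edges [17]. For fixed $\eta$, a halfspace holding a fraction $f$ of the weight therefore has
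$$\mathsf{Rsd}=O\bigl(f^{-(d-1)/(2d)}\,k^{-1/2-1/(2d)}\bigr).$$

### 6.2 A Sure Bound for Intervals

Use the rule of Section 4.1 in key order. When the scan leaves a prefix, the sum of $z$ over that prefix is unchanged, and at most one of its coordinates can still move. So $|\chi(I)-p(I)|\le2r$ in every round whenever $I$ is a union of $r$ intervals. By (4),
$$|X_j-W|\le2r\rho\,t_j/\gamma\quad\text{for all }j.$$
Suppose $k\ge5r/\gamma$. Then $kt_{J-1}\le X_{J-1}$ implies $t_{J-1}\le2W/k$, and hence
$$|\widehat W-W|\le\frac{5r}{\gamma k}\,W$$
for every outcome. This bound remains valid if the intervals are chosen after seeing the priorities.

## 7. CONCLUDING REMARKS

Dependent priorities improve the guarantee of priority sampling with the same estimator, the same number of probes and one stored priority per item. One construction lowers Szegedy's bound for every subset. The other improves the exponent of $k$ on a prescribed family, at a factor $1+\eta$ elsewhere.

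The cost lies in preprocessing. Our priorities depend on the whole table, so we lose the immediate insertions that independence allows. We have not optimized the dependence on $\eta$, and we have not proved the exponential tail bound of [1] for these schemes. Efficient updates, and removing the factor $\log|\mathcal F|$ between Theorems 2 and 3, are left open.
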